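\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Circ}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\One}{\mathbf 1}
\newcommand{\sigp}{\sigma_{\mathrm p}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}

\title[Smooth Realization Of Koopman Point Spectra]{Smooth Realization Of Unimodular
$L^\infty$ Koopman Point Spectra: Flat Unimodal Maps And Ergodic Diffeomorphisms Of
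The Five-Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the inverse problem for the point spectrum of the Koopman operator on
$L^\infty$: which spectra of nonsingular maps of standard probability spaces occur for
$C^\infty$ maps of compact manifolds with Lebesgue measure?

First, every nonsingular automorphism, ergodic or not, is the tail factor of a
$C^\infty$ unimodal interval map with a flat critical point. This map is topologically
conjugate to $4x(1-x)$ and agrees with it outside a prescribed neighbourhood of $1/2$.
Hence the unimodular point spectrum of every nonsingular map is exactly the point
spectrum of such an interval map.

Second, there is an interval map of this kind whose point spectrum is not a countable
union of groups. This cannot happen for ergodic or for probability-preserving maps.

Third, every conservative ergodic nonsingular automorphism is a factor of an ergodic
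$C^\infty$ diffeomorphism of the five-torus that has no further bounded
eigenfunctions. The diffeomorphism preserves an infinite measure equivalent to Lebesgue
measure. Thus smoothness puts no restriction on the eigenvalue group of a conservative
ergodic automorphism, even if this group is uncountable.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Koopman operators; point spectrum; nonsingular dynamics; smooth
realization; tail factor; unimodal maps
\end{center}
\tableofcontents

\section{Introduction}

The Koopman operator $\K_Ff=f\circ F$ is a contraction on $L^\infty$ for every
nonsingular map $F$. No invariant measure and no bound on a density are needed. This
makes $L^\infty$ a natural observable space when the reference measure is Lebesgue
measure.

Sorg \cite{Sor} studied this endpoint in connection with the Solvability Complexity
Index. That work prescribes $L^\infty$ eigenvalues by means of measure-preserving
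homeomorphisms of the Cantor space. It also shows that for measure-preserving maps of
a finite measure space the eigenvalues on $L^\infty$ and on $L^2$ agree, so that there
are only countably many. Nonsingular maps are much richer. The eigenvalues of a
conservative ergodic automorphism can form a group of Hausdorff dimension one
\cite{Aar}, and every \emph{$H_2$-group}
\[
 \Bigl\{z:|z|=1,\ \sum_j a_j|1-z^{n_j}|^2<\infty\Bigr\},\qquad a_j\ge0,\ n_j\in\N,
\]
is the eigenvalue group of an ergodic automorphism \cite{AN,HMP,DS}. These are abstract
measurable constructions. We ask which of these spectra survive if the map has to be
smooth, the space a compact manifold, and the measure Lebesgue measure.

Earlier results point towards restrictions. Unimodal maps with negative Schwarzian
derivative, a non-flat critical point and no periodic attractor are ergodic \cite{BL}.
Bruin and Hawkins \cite{BH} studied tail factors of unimodal maps, under the name
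maximal automorphic factors, and found trivial factors, odometers and circle rotations.
Quas \cite{Qua} constructed an expanding circle map that is not weakly mixing, but it
is only $C^1$. For diffeomorphisms, an invariant probability measure has finite entropy
\cite{Kus}, and the method of Anosov and Katok \cite{AK} produces eigenvalues that are
very well approximable by roots of unity. General smooth models are available on
noncompact surfaces \cite{AOW}, or if the measure may be singular (see \cite{Hoc}). We
know of no earlier result that realizes an arbitrary nonsingular system as a factor, or
an arbitrary eigenvalue group, on a compact manifold with Lebesgue measure.

We prove three results, for systems on standard probability spaces.
(i) \textbf{Unimodal realization} (Theorem~\ref{thm:unimodal}): every nonsingular
automorphism is the tail factor of a $C^\infty$ unimodal map with a flat critical point,
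topologically conjugate to the full logistic map. Consequently, the point spectra
within this one conjugacy class include the unimodular point spectra of all nonsingular
maps. (ii) \textbf{A spectrum that is not a countable union of groups}
(Theorem~\ref{thm:nongroup}): such a spectrum exists, and it occurs for a smooth
unimodal map. (iii) \textbf{Realization by diffeomorphisms}
(Theorem~\ref{thm:diffeo}): every conservative ergodic nonsingular automorphism is a
factor of a Lebesgue-ergodic $C^\infty$ diffeomorphism of the five-torus with the same
bounded eigenfunctions. This diffeomorphism has an infinite invariant measure
equivalent to Lebesgue measure.

Both realizations store the given system in the lengths of long waiting times. In
(i) a flat top sends orbits close to a repelling fixed point, as in \cite{BM,Zwe}. The
abstract input is a version of the description of amenable actions as boundaries of
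matrix-valued random walks \cite{CW,EG}, which we prove in the form needed. In (iii)
orbits are slowed down near fixed points, as in Stepanoff flows \cite{Oxt}, and are
joined by successive approximation, as in \cite{AK}. The main difficulty is that a
waiting time of size $K$ may need an irregular distribution on almost $K$ integers,
while the perturbation that produces it must be small in every $C^r$ norm.
Proposition~\ref{prop:plug} overcomes this with iterated commutators of shears.

\section{Koopman Framework On \texorpdfstring{$L^\infty$}{Loo}}

All probability spaces are standard, and measurable objects are identified modulo null
sets. We write $\Circ$ for the unit circle in $\mathbb C$ and $\T=\R/\Z$. Manifolds
carry Lebesgue measure, and $\sigp(\K_S)$ always refers to $L^\infty$.

\begin{definition}[Factors and tail factors]
A measurable map $S$ of $(X,\mathcal B_X,\mu)$ is \emph{nonsingular} if
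$S_\#\mu\ll\mu$. A \emph{nonsingular automorphism} is an invertible map $T$ with
$T_\#\mu\sim\mu$. It is a \emph{factor} of a map $F$ of $(Y,\mathcal B_Y,\omega)$ if
there is a measurable $\pi:Y\to X$ with
\[
 \pi\circ F=T\circ\pi,\qquad \pi_\#\omega\sim\mu .
\]
It is the \emph{tail factor} of $F$ if moreover
$\pi^{-1}\mathcal B_X=\bigcap_{n\ge0}F^{-n}\mathcal B_Y$.
\end{definition}

\begin{lemma}[Reduction to automorphisms]\label{lem:reduction}
Let $S$ be a nonsingular map of $(X,\mu)$.
\begin{enumerate}
\item Either $\sigp(\K_S)\subseteq\Circ\cup\{0\}$, or $\sigp(\K_S)$ is the closed unit
disc.
\item If $S_\#\mu\sim\mu$, then $S$ has a tail factor $T$, every bounded eigenfunction
comes from $T$, and $\sigp(\K_S)=\sigp(\K_T)$.
\item There is a nonsingular automorphism $T$ with $\sigp(\K_T)=\sigp(\K_S)\cap\Circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard. If $f$ is an eigenfunction for $z$ with $0<|z|<1$, then
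$|f|^s\One_{\{f\ne0\}}$ is one for $|z|^s$ whenever $\operatorname{Re}s\ge0$, and the
indicator of $\{|f|>|z|\|f\|_\infty\}$ is one for $0$. This gives (1).

In (2), $S^{-1}$ is injective on the measure algebra. Hence it is an automorphism of
the tail algebra, and we take a point realization $T$. As $\K_S$ is an isometry, an
eigenfunction satisfies $f=z^{-n}f\circ S^n$ with $|z|=1$, so it is tail measurable.

For (3), apply (2) to the map of $X\times\N_0$ given by $(x,0)\mapsto(Sx,0)$ and
$(x,j)\mapsto(x,j-1)$ for $j\ge1$. Its bounded eigenfunctions are the functions
$z^{-j}f(x)$ with $|z|=1$ and $\K_Sf=zf$.
\end{proof}

\begin{lemma}[Averaging and transport]\label{lem:transport}
Let $T$ be a conservative ergodic nonsingular automorphism of $(X,\mu)$, and let
$\lambda,\lambda'\ll\mu$ be probability measures.
\begin{enumerate}
\item $N^{-1}\sum_{j<N}T^{\pm j}_\#(\lambda-\lambda')\to0$ in total variation.
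\item For every $M\in\N$ there is a random pair $(\xi,\tau)$ such that $\tau\ge M$ is
an integer, $\xi$ has law $\lambda$, and $T^\tau\xi$ has law $\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By ergodicity and the Hahn--Banach theorem, the elements $\nu-T_\#\nu$ are dense among
the elements of $L^1(\mu)$ with integral zero. For them the sum in (1) telescopes.

Part (2) is the filling scheme of Chacon and Ornstein \cite{CO}. For $n=M,M+1,\dots$,
move by $T^n$ the largest part of what is left of $\lambda$ that fits under what is left
of $\lambda'$. The final remainders $\lambda_\infty,\lambda'_\infty$ have equal mass,
and $T^n_\#\lambda_\infty\perp\lambda'_\infty$ for all $n\ge M$. Since $T$ is
conservative and ergodic, they vanish.
\end{proof}

\section{Unimodal Maps With Prescribed Tail Factor}\label{sec:unimodal}

Fix a nonsingular automorphism $T$ of $(X,\mu)$. After replacing $\mu$ by
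$\frac13\sum_{j\in\Z}2^{-|j|}T^j_\#\mu$, we have $\frac12\mu\le T_\#\mu\le2\mu$. We
write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

\subsection{A Finite-State Code}

\begin{definition}[Coded random walk]
Let $y_0,\xi_1,\xi_2,\dots$ be independent, where $y_0$ has law $\mu$ and each $\xi_k$
is uniform on $\{1,\dots,100\}$. Let $t_k$ be the number of odd terms among
$\xi_1,\dots,\xi_k$. Given finite partitions $\mathcal P_k$ of $X$, $k\ge1$, put
\[
 y_k:=T^{t_k}y_0,\qquad a_k:=(\mathcal P_k(y_k),\xi_k).
\]
Let $\mathcal A_k$ and $E_k$ be the sets of values that $a_k$ and $(a_k,a_{k+1})$ take
with positive probability, and denote these probabilities by $p(\cdot)$. For an
\emph{edge} $e=(e^-,e^+)\in E_k$ put $q(e):=p(e)/p(e^+)$. A \emph{path} is a sequence
$e_k,\dots,e_l$ with $e_i\in E_i$ and $e_i^+=e_{i+1}^-$. The probability that the
process follows it is denoted by $\PP[e_k\dots e_l]$.
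\end{definition}

\begin{lemma}[Almost Markov property]\label{lem:code}
The partitions can be chosen so that $y_k$ is a measurable function of
$(a_j)_{j\ge k}$ for each $k$, every edge has $q(e)\le1/50$, and every path satisfies
\begin{equation}\label{eq:gibbs}
 \PP[e_k\dots e_l]\asymp p(e_l)\prod_{i=k}^{l-1}q(e_i).
\end{equation}
\end{lemma}

\begin{proof}
The law of $y_k$ is $\mu_k=\frac12(\mu_{k-1}+T_\#\mu_{k-1})$, so
$\frac12\mu_k\le T_\#\mu_k\le2\mu_k$ for all $k$. Hence
\[
 q_k(i\mid y):=\PP(\xi_k=i\mid y_k=y)\in[1/150,\,1/75].
\]
Let $\mathcal Q_k$ be increasing finite partitions that separate points. Choose
$\mathcal P_k$ finer than $\mathcal P_{k-1}$, $T\mathcal P_{k-1}$ and
$T^j\mathcal Q_k$, $0\le j\le k$, and such that every $\log q_k(i\mid\cdot)$ oscillates
by at most $2^{-k}$ on each cell. Then $a_k,\dots,a_l$ determine $\mathcal Q_l(y_k)$,
which gives the first assertion.

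An event that prescribes $a_{k+1},\dots,a_{l+1}$ depends only on $y_k$ and
$(\xi_j)_{j>k}$, and it forces the cell $P=\mathcal P_k(y_k)$. The conditional
probability of $a_k=(P,i)$ given this event is therefore an average of
$q_k(i\mid\cdot)$ over $P$. The number $q(e_k)$ is another such average. Thus
$q(e_k)\le1/50$, and $\PP[e_k\dots e_l]$ differs from $q(e_k)\PP[e_{k+1}\dots e_l]$ by
a factor of at most $\exp(2^{-k})$. Iteration gives \eqref{eq:gibbs}.
\end{proof}

\subsection{The Interval Map}

A unimodal map offers only one branch for each waiting time. We therefore add a
coboundary to the increments of $t_k$ that makes them distinct on distinct edges.

\begin{definition}[Delays and background weight]\label{def:delays}
Fix an integer $n_0\ge5$ and put $\varrho:=2^{-n_0-4}$. For $e\in E_k$ put
\[
 m_e:=\varrho\,2^{-k}p(e),\qquad \eta_k:=2^{-k}\min_{e\in E_k}m_e .
\]
Then $|E_k|\eta_k\le\varrho4^{-k}$. Choose integers $L_k\ge2/\eta_k$ with
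$L_{k+1}\ge2|\mathcal A_k|L_k/(\eta_k\eta_{k+1})$. Number the elements of
$\mathcal A_k$ by $i(a)\in\{1,\dots,|\mathcal A_k|\}$ and put $c(a):=C_k+4L_ki(a)$,
with integers $C_k$ chosen below. The \emph{delay} of $e\in E_k$ is
\[
 n(e):=c(e^+)-c(e^-)+\One\{\text{the second entry of $e^+$ is odd}\},
\]
and its \emph{window} is the interval $[n(e)-L_k,\,n(e)+L_k+1)$. Distinct edges in $E_k$
have disjoint windows. Put
\[
 b(\tau):=\varrho\tau^{-2}+\sum_{k\ge1}b_k(\tau),\qquad
 b_k(\tau):=\sum_{e\in E_k}\frac{4\eta_k}{L_k}\sech\frac{\tau-n(e)}{L_k}.
\]
Take $C_1=0$. Choose $C_{k+1}$ so large that the windows of $E_k$ lie to the right of
$n_0+1$, of $1/\eta_{k+1}$ and of all earlier windows, and that
$\varrho\tau^{-2}+\sum_{j<k}b_j(\tau)\le1/L_k$ on them.
\end{definition}

On $[n_0+1,\infty)$ the function $b$ is smooth with bounded derivatives, and
$b\le3\varrho$, $|b'|\le b$ and $\int b\le6\varrho$. For $e\in E_k$ we have
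\begin{equation}\label{eq:window}
 \eta_k/L_k\le b\le2/L_k\le\eta_k\le2^{-k}m_e\qquad\text{on the window of }e.
\end{equation}
The first inequality holds because $4\sech2>1$.

\begin{definition}[The map $f$]\label{def:f}
For $n>n_0$ let $l_n:=\int_n^{n+1}b$, increased by $m_e$ if $n=n(e)$, and put
$I_n:=[\sum_{j>n}l_j,\sum_{j\ge n}l_j]$. These intervals lie in $J:=[0,1/2]$, and their
total length is less than $2^{-n_0-1}$. Write $I_e:=I_{n(e)}$. By \eqref{eq:window},
the $\eta_k$-neighbourhood of $I_e$, $e\in E_k$, is covered by the $I_n$ with $n$ in the
window of $e$.

For $e\in E_k$, call $e'\in E_{k+1}$ a \emph{successor} if $e,e'$ is a path. Choose a
smooth $\chi_e:J\to[0,1]$ that equals $1$ on $I_{e'}$ for all successors $e'$, is
supported in the open $\eta_{k+1}$-neighbourhoods of these intervals, and has $r$-th
derivative $O_r(\eta_{k+1}^{-r})$. Put $h_e:=m_e/\int\chi_e$.

Let $\ell(x):=-\log_2(1-x)$, so that $\ell(J)=[0,1]$ and $1\le\ell'\le3$. On
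$[n_0+1,\infty)$ let $w:=b$, except that
\[
 w(n(e)+\ell(x)):=b(n(e)+\ell(x))+h_e\chi_e(x)/\ell'(x),\qquad x\in J,
\]
for every edge $e$. Then $\int_n^{n+1}w=l_n$. Put $w(\tau):=2^{-\tau}\log2$ on
$[0,n_0]$, and interpolate smoothly on $[n_0,n_0+1]$ with $0<w\le1/7$ so that
$\int_{n_0}^\infty w=2^{-n_0}$. Define $g,f:[0,1]\to[0,1]$ by
\[
 g\Bigl(\int_\tau^\infty w\Bigr):=2^{-\tau},\qquad g(0):=0,\qquad f(v):=|1-2g(v)|.
\]
\end{definition}

The map $g$ is an increasing homeomorphism and is the identity on $[2^{-n_0},1]$. The
first return map of $f$ to $J$ has the inverse branches
\[
 \psi_n(x):=\int_{n+\ell(x)}^\infty w,\qquad f^n\circ\psi_n=\mathrm{id}_J,\qquad n\ge1 .
\]
We have $I_n=\psi_n(J)$, and we use this as the definition of $I_n$ for $n\le n_0$.
Write $\psi_e:=\psi_{n(e)}$.

Let $e\in E_k$. By \eqref{eq:window} we have $m_e\le|I_e|\le(1+2^{-k})m_e$. The sum of
$m_{e'}$ over the successors $e'$ is $\varrho2^{-k-1}p(e^+)$. Moreover $h_e\ge m_e$.
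Therefore
\begin{equation}\label{eq:slope}
 \frac{2q(e)}{1+3\cdot2^{-k}}\le h_e\le2q(e),\qquad
 h_e\le|\psi_e'|\le(1+3\cdot2^{-k})h_e\quad\text{on each }I_{e'}.
\end{equation}

\begin{lemma}[Smoothness and distortion]\label{lem:distortion}
The following hold.
\begin{enumerate}
\item The map $g$ is $C^\infty$, all its derivatives vanish at $0$, and $g'>0$ on
$(0,1]$.
\item $|\psi_n'|\le1/2$ for all $n$.
\item There is a constant $C$ such that, for all $n_1,\dots,n_j$, the derivative of
$\psi_{n_1}\circ\dots\circ\psi_{n_{j-1}}$ varies by a factor of at most $C$ on
$I_{n_j}$. If $n$ is not a delay, then $\psi_n'$ varies by a factor of at most $C$ on
$J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1):} For large $\tau$ we have $w\ge\varrho\tau^{-2}$. We also have
$w^{(r)}=O_r(\tau^r)$, because $n(e)\ge1/\eta_{k+1}$ for $e\in E_k$. At
$v=\int_\tau^\infty w$ one has $d/dv=-w^{-1}d/d\tau$. So every derivative of $g$ is
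$2^{-\tau}$ times a function of polynomial growth, and tends to $0$ as $v\to0$.

\textbf{(2):} For $n<n_0$ the slope is $2^{-n}$. Otherwise it is at most $3/7+1/25$.

\textbf{(3):} Since $|b'|\le b$, the quotient $|\psi_n''/\psi_n'|$ is uniformly
bounded, except when $n=n(e)$ and $\chi_e'\ne0$. At such a point, with $e\in E_k$,
\eqref{eq:window} gives
\[
 |\psi_e''/\psi_e'|=O\bigl(L_k/(\eta_k\eta_{k+1})\bigr)=O(L_{k+1}).
\]
Any interval $I_{n'}$ containing this point has $n'$ in a window of $E_{k+1}$, and $n'$
is not a delay. Hence $\|\psi_{n'}'\|_\infty\le6/L_{k+1}$. Thus there is a constant
$C'$ with
\[
 \sup_{I_{n'}}|\psi_n''/\psi_n'|\cdot\|\psi_{n'}'\|_\infty\le C'
 \qquad\text{for all }n,n'.
\]
By (2), the subinterval $\psi_{n_{i+1}}\circ\dots\circ\psi_{n_j}(J)$ of $I_{n_{i+1}}$
has length at most $2^{i-j}\|\psi_{n_{i+1}}'\|_\infty$. So $\log|\psi_{n_i}'|$
oscillates on it by at most $2^{i-j}C'$. Now sum over $i<j$.
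\end{proof}

By (2), an infinite path $e_k,e_{k+1},\dots$ determines a single point, the
intersection of the intervals $\psi_{e_k}\circ\dots\circ\psi_{e_l}(J)$. Different paths
give different points, since the $I_e$ are disjoint. Let $\Omega_k$ be the compact set
of these points, let $\Omega:=\bigcup_k\Omega_k$, and let $Z_k\in\Omega_k$ be the random
point determined by $(a_j)_{j\ge k}$.

\begin{lemma}[Lebesgue measure follows the code]\label{lem:follow}
The law of $Z_k$ is equivalent to Lebesgue measure on $\Omega_k$. Almost every
$f$-orbit enters $\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:slope} and \eqref{eq:gibbs},
\[
 |\psi_{e_k}\circ\dots\circ\psi_{e_l}(J)|
 \asymp\varrho2^{-l}p(e_l)\prod_{i=k}^{l-1}2q(e_i)
 \asymp\varrho2^{-k}\,\PP[e_k\dots e_l].
\]
Summing over longer and longer extensions of the path gives the same estimate for the
part of $\Omega_k$ in this interval. This proves the first assertion, and it shows that
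$|\Omega\cap I_e|\asymp|I_e|$.

It follows that $|\psi_n(\Omega)|/|I_n|$ is bounded below. Indeed, if $n=n(e)$, then
$\psi_n(\Omega)\supseteq\Omega\cap I_e$. If $n$ is not a delay, we use $|\Omega|>0$ and
Lemma~\ref{lem:distortion}(3). By that lemma again, the points whose orbit enters
$\Omega$ fill a fixed positive proportion of every interval
$\psi_{n_1}\circ\dots\circ\psi_{n_j}(J)$. For each $j$ these intervals partition $J$ up
to a countable set, and their lengths tend to $0$. By the density theorem, almost every
point of $J$ enters $\Omega$. Finally, every point of $(1/2,1)$ enters $J$.
\end{proof}

\subsection{Identification Of The Tail}

\begin{theorem}[Unimodal realization]\label{thm:unimodal}
Let $T$ be a nonsingular automorphism of a standard probability space, and let
$\delta>0$. There is a $C^\infty$ unimodal map $F$ of $[0,1]$ such that
\begin{enumerate}
\item $F(x)=4x(1-x)$ for $|x-1/2|\ge\delta$, and the only critical point is $1/2$,
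where $F$ is flat;
\item $F$ is topologically conjugate to $4x(1-x)$;
\item $T$ is the tail factor of $F$ with respect to Lebesgue measure.
\end{enumerate}
In particular, for every nonsingular map $S$ of a standard probability space there is
an $F$ with \textup{(1)} and \textup{(2)} such that
$\sigp(\K_F)=\sigp(\K_S)\cap\Circ$.
\end{theorem}

\begin{proof}
Note that $f$ sends Lebesgue measure to an equivalent measure.

\medskip\noindent\textbf{Step 1: the factor map:}
Put $\sigma_k:=t_k+c(a_k)$. Then $\sigma_{k+1}-\sigma_k$ is the delay of
$(a_k,a_{k+1})$, so
\begin{equation}\label{eq:orbit}
 f^{\sigma_{k+1}-\sigma_k}(Z_k)=Z_{k+1},
\end{equation}
and this is the first return of $Z_k$ to $J$. By Lemmas~\ref{lem:code} and
\ref{lem:follow}, the formula
\[
 \pi(Z_k):=T^{c(a_k)}y_k=T^{\sigma_k}y_0
\]
defines $\pi$ almost everywhere on $\Omega$. Put $\pi(v):=T^{-j}\pi(f^jv)$ if
$f^jv\in\Omega$. This is consistent by \eqref{eq:orbit}, and $\pi\circ f=T\circ\pi$.
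Preimages of null sets under $\pi$ are null. Conversely, if $\pi^{-1}A$ is null, then
so is $\pi^{-1}T^jA$ for every $j\in\Z$. Then $y_0=T^{-\sigma_1}\pi(Z_1)$ almost surely
avoids $A$, so $\mu(A)=0$. Thus $\pi$ is a factor map. It is tail measurable because
$\pi=T^{-j}\circ\pi\circ f^j$.

\medskip\noindent\textbf{Step 2: $\pi$ generates the tail:}
Let $\phi$ be bounded and tail measurable. There are uniformly bounded functions
$\phi_j$, $j\in\Z$, with $\phi_0=\phi$ and $\phi_j=\phi_{j+1}\circ f$. By
\eqref{eq:orbit}, the random variable
\[
 \Phi_j:=\phi_{j+\sigma_k}(Z_k)
\]
does not depend on $k$. It is a function of $(y_0,t_k,\xi_k,\xi_{k+1},\dots)$ for every
$k$, and hence is invariant under finite permutations of the $\xi_i$. By the
Hewitt--Savage law, $\Phi_j=\Phi_j(y_0)$.

If we replace $y_0$ by $Ty_0$ and an odd $\xi_1$ by an even one, then $Z_2$ is unchanged
and $\sigma_2$ drops by one. Hence $\Phi_j=\Phi_{j+1}\circ T$, and therefore
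\[
 \phi_j(Z_k)=\Phi_{j-\sigma_k}(y_0)=\Phi_0\bigl(T^{-j}\pi(Z_k)\bigr).
\]
For almost every $v$ there is a $j$ with $f^jv\in\Omega$, and then
$\phi(v)=\phi_j(f^jv)=\Phi_0(\pi v)$. So $T$ is the tail factor of $f$.

\medskip\noindent\textbf{Step 3: logistic coordinates:}
The map $f$ has two monotone surjective branches. By Lemma~\ref{lem:distortion}(2), the
preimages of its turning point are dense. So $f$ is topologically conjugate to the full
tent map, and hence to $4x(1-x)$. Put
\[
 \kappa(x):=\tfrac2\pi\arcsin|1-2x|,\qquad
 H(v):=\cos^2\bigl(\tfrac\pi2g(v)\bigr),\qquad F:=H\circ\kappa .
\]
Then $f=\kappa\circ H$, so $F=H\circ f\circ H^{-1}$. The homeomorphism $H$ is a
diffeomorphism on $(0,1)$, which gives (2) and (3). Where $\kappa(x)\ge2^{-n_0}$ we have
$F(x)=4x(1-x)$. For large $n_0$, (1) now follows from Lemma~\ref{lem:distortion}(1).
The last assertion follows from Lemma~\ref{lem:reduction}.
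\end{proof}

\section{A Point Spectrum That Is Not A Countable Union Of Groups}

For an ergodic map the unimodular eigenvalues form a group. For a
probability-preserving map they form a countable union of cyclic groups. In general
there is no such decomposition, because the supports of the eigenfunctions can overlap
in a complicated way.

\begin{theorem}[No countable decomposition]\label{thm:nongroup}
There is a $C^\infty$ unimodal map $F$, satisfying \textup{(1)} and \textup{(2)} of
Theorem~\ref{thm:unimodal}, such that $\sigp(\K_F)$ is not a countable union of
subgroups of $\Circ$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:unimodal} it suffices to find a nonsingular map $S$ whose unimodular
point spectrum $\Sigma$ has this property.

\medskip\noindent\textbf{Step 1: the map:}
There is a Cantor set $\Gamma\subset\Circ$ on which every continuous unimodular
function is a uniform limit of powers $z^n$ \cite[Sec.~5.2]{Rud}. Approximating
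constants close to $1$ shows that $z^n\to1$ uniformly along some sequence $n\to+\infty$.
So positive exponents suffice. Identify $\Gamma$ with $\prod_k\{1,\dots,4^k\}$, write
$z(k)$ for the coordinates, and give $\Gamma$ the uniform product measure. For
$\omega,z\in\Gamma$ put
\[
 d_\omega(z):=\sum_k2^{-k}\One\{z(k)=\omega(k)\}.
\]
For each $z$, the set of $\omega$ with $d_\omega(z)=0$ has measure
$\prod_k(1-4^{-k})>0$. Let $(r_j)$ list every rational number infinitely often, and let
$n_j(\omega)\ge1$ be least with
\[
 \bigl|z^{n_j(\omega)}-\exp(ir_jd_\omega(z))\bigr|<2^{-j}
 \qquad\text{for all }z\in\Gamma .
\]
On $\Gamma\times\N\times\{0,1\}^\N$, with the fair coin measure on the last factor,
consider the map $(\omega,j,\xi)\mapsto(\omega,j+1,\xi')$, where $\xi'$ is the shift of
$\xi$. Let $S$ be the tower over this map with height $1+\xi_1n_j(\omega)$. Its
eigenfunctions for $z\in\Circ$ correspond to the nonzero bounded solutions of
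\[
 \phi_{j+1}(\omega,\xi')=z^{1+\xi_1n_j(\omega)}\phi_j(\omega,\xi).
\]
For $z\in\Gamma$ one solution is
$\phi_j=\One\{d_\omega(z)=0\}\,z^j\prod_{i\ge1}z^{-\xi_in_{j+i-1}(\omega)}$. Hence
$\Gamma\subseteq\Sigma$.

\medskip\noindent\textbf{Step 2: products that are not eigenvalues:}
Let $z_1,\dots,z_m\in\Gamma$ be such that $\Delta(\omega):=\sum_id_\omega(z_i)>0$ for all
$\omega$. Suppose that $z=z_1\cdots z_m$ has a nonzero solution. Then $\phi_1\ne0$, and
flipping $\xi_j$ multiplies $\phi_1$ by $z^{\pm n_j(\omega)}$. These flips tend strongly
to the identity on $L^1$, so $\int|1-z^{n_j(\omega)}|\,|\phi_1|\to0$. It follows that
$\exp(ir\Delta(\omega))=1$ for all rational $r$, almost everywhere on $\{\phi_1\ne0\}$.
This is impossible. Thus $z\notin\Sigma$.

\medskip\noindent\textbf{Step 3: Baire category:}
If $\Sigma$ were a countable union of groups, one of them would meet some cylinder of
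$\Gamma$ in a dense set. For large $k$ it would contain $z_1,\dots,z_{4^k}\in\Gamma$ with
$z_i(k)=i$. Then $\Delta\ge2^{-k}$, so their product is not in $\Sigma$, a contradiction.
\end{proof}

\section{Small Perturbations With Prescribed Waiting Times}\label{sec:gates}

We now prepare the construction of diffeomorphisms. In this section $r\ge1$ is fixed,
$D:=[0,1]^2$, and $K$ is a large real parameter. On $\R\times D\times\T^2$ let
\[
 \sigma(s,x,u):=(s+1/K,x,u).
\]
We also use the time coordinate $t=Ks+t_0$, in which $\sigma$ is the unit translation.
No constant will depend on $t_0$.

Let $\mathcal G$ be the group of measure-preserving Borel bijections that fix $x$ and
commute with $\sigma$. The distance between two of them is the measure of the set of
$(t\bmod1,x,u)$ at which they differ. This pseudometric is bi-invariant, so errors add
under composition. We write $\mathsf U_i[\eta]$ for the shear that adds a function
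$\eta$ to $u_i$, and $\mathsf W[\eta]$ for the shear that adds $\eta$ to $t$.

\begin{definition}[Plugs and cheap families]
A \emph{plug} in a bounded open interval $J$ is a $C^\infty$ diffeomorphism $P$ of
$\R\times D\times\T^2$ with the following properties. It fixes $x$, and it equals
$\sigma$ outside a compact subset of $J\times\operatorname{int}D\times\T^2$. Every orbit
runs from $s=-\infty$ to $s=+\infty$. There is a \emph{transition map} $G\in\mathcal G$
such that $P^j(p)=G\sigma^j(p)$ whenever $p$ lies to the left of $J$ and $j$ is large.

A family of sets $\mathcal F_K\subseteq\mathcal G$ is \emph{cheap} if for every $J$ and
$\delta>0$ there is a $C$ with the following property. For $K\ge C$, each element of
$\mathcal F_K$ is within $\delta$ of the transition map of a plug $P$ in $J$ with
\[
 \|P-\sigma\|_{C^r}\le CK^{-1/2}\qquad\text{in the coordinates }(s,x,u).
\]
\end{definition}

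Plugs in disjoint subintervals can be placed one after the other, and their transition
maps compose. So a product of a fixed number of cheap families is cheap. A family is
also cheap if, for every $\delta>0$, it lies within $\delta$ of some cheap family for
all large $K$.

\begin{proposition}[Irregular delays are cheap]\label{prop:plug}
Fix $N\in\N$, and divide the torus $\T^3$ of the variables $(t\bmod1,u)$ into half-open
cubes of side $1/N$. Consider the maps
\[
 (t,x,u)\mapsto(t-n(t,x,u),\,x,\,u+v),
\]
where $v\in\T^2$, the function $n$ is integer-valued, $|n|\le K/\log K$, and on each
cube $n$ is a monotone function of $x_1$ alone. These maps form a cheap family.
\end{proposition}

\begin{proof}
\textbf{Step 1: elementary shears:}
For each fixed smooth function $a$, the following families are cheap:
\begin{enumerate}[label=(\alph*)]
\item $\mathsf U_i[\lambda a(u_{3-i})]$ with $|\lambda|\le\sqrt K$;
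\item $\mathsf U_i[\eta(t,x)]$ with $\eta$ smooth and $1$-periodic in $t$, and
$\|\eta\|_{C^r}\le K^{-r}$ in the variables $(t,x)$;
\item $\mathsf W[\lambda a(u)]$ with $|\lambda|\le K/\sqrt{\log K}$.
\end{enumerate}
To see this, let $\zeta(s)$ rise smoothly from $0$ to $1$ within a compact part of $J$.
Let $\beta(x)$ be a cutoff supported in $\operatorname{int}D$ that equals $1$ outside a
set of measure $\delta$. Let $H$ be obtained from the shear by multiplying its
increment by $\zeta\beta$, and put $P:=H\sigma H^{-1}$. Its transition map is the shear
with the increment multiplied by $\beta$.

In (a) and (b), $P-\sigma$ is the increment multiplied by
$(\zeta(s+1/K)-\zeta(s))\beta(x)$. This is $O(K^{-1/2})$ in $C^r$. In (c), $H$ adds
$(\lambda/K)\zeta\beta a$ to $s$, so $H$ tends to the identity in $C^\infty$. Then $P$ is
the time-$1/K$ map of the uniformly smooth field $H_*\partial_s$, and $P-\sigma=O(1/K)$
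in $C^r$.

We shall repeatedly use the following identity. Let $A$ add $\eta$ to $u_i$, and let $B$
add $h$ to another coordinate. Assume that $h$ does not depend on that coordinate, and
that neither $A$ nor $B$ changes the value of $\eta$. Then
\begin{equation}\label{eq:commutator}
 A^{-1}BAB^{-1}\quad\text{adds}\quad h(u+\eta e_i)-h(u)\quad\text{to that coordinate},
\end{equation}
and changes nothing else. Here $h$ may also depend on $x$.

\medskip\noindent\textbf{Step 2: amplification:}
For $p\in\Z$, let $\mathcal E_p$ consist of the smooth functions $\eta(t,x)$ that are
$1$-periodic in $t$ and satisfy $|\eta|\le1$ and $\|\eta\|_{C^r}\le K^{p/2}$. We claim
that the maps $\mathsf U_i[\eta]$, $\eta\in\mathcal E_p$, $i=1,2$, form a cheap family
for every $p$. For $p\le-2r$ this is (b).

Assume the claim for $p$, and let $\eta\in\mathcal E_{p+1}$. Take a smooth $a:\T\to\R$
with $a'=1$ outside an arc of length $\delta$. Apply \eqref{eq:commutator} to
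\[
 A=\mathsf U_{3-i}[\eta/\sqrt K],\qquad B=\mathsf U_i[\sqrt K\,a(u_{3-i})].
\]
The commutator is within $\delta+K^{-1/2}$ of $\mathsf U_i[\eta]$. This proves the claim.

\medskip\noindent\textbf{Step 3: dependence on $x$ and $u$:}
Let $n(x_1)$ be monotone and integer-valued, with $|n|\le K/\log K$. Let $f$ be a fixed
integer-valued function on $\T^2$ that is constant on the cells of a finite rectangular
grid. We claim that the maps $\mathsf W[n(x_1)f(u)]$ form a cheap family.

Put $\lambda:=K/\sqrt{\log K}$ and $\eta:=n/\lambda$, so that
$|\eta|\le(\log K)^{-1/2}$. The function $\eta$ has at most $2K$ jumps. Mollifying it at
scale $K^{-2}$ changes it on a set of measure $O(1/K)$ and gives an element of
$\mathcal E_{4r+1}$. So the maps $A=\mathsf U_1[\eta]$ form a cheap family. Using a cutoff
in each cell, choose a smooth $a$ with $\partial_1a=f$ near a compact set of measure
greater than $1-\delta$. For $B=\mathsf W[\lambda a]$ and large $K$, the commutator
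\eqref{eq:commutator} is within $\delta$ of $\mathsf W[nf]$.

\medskip\noindent\textbf{Step 4: dependence on $t$:}
Let $\Lambda\times V$ be one of the cubes, and let $u_1^0$ be the left edge of the
square $V$. For a small fixed $\alpha>0$ put
\[
 f(u):=\lfloor(u_1-u_1^0)/\alpha\rfloor\One_V(u),\qquad
 A:=\mathsf U_1[\alpha\One_\Lambda(t)],\qquad B:=\mathsf W[n(x_1)f(u)].
\]
The maps $A$ form a cheap family by Step 2, after smoothing $\One_\Lambda$, and the maps
$B$ do so by Step 3. Since $B$ changes $t$ by integers, \eqref{eq:commutator} applies.
Outside a set of measure $2\alpha$ we have $f(u+\alpha e_1)-f(u)=\One_V(u)$. Hence the
maps $\mathsf W[n(x_1)\One_{\Lambda\times V}]$ form a cheap family. Take the product over
the $N^3$ cubes, and compose with $\mathsf U_1[v_1]\mathsf U_2[v_2]$.
\end{proof}

We next close up the $s$-axis. Fix $c_0:=1/100$ and a smooth $\rho:\T\to[0,c_0]$ that
vanishes exactly on $I:=[2/5,3/5]$ and equals $c_0$ outside $(3/10,7/10)$. Let $F_0$ be
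the time-one map of $\rho(s)\partial_s$. On the section $\{0\le s<c_0\}$ we use the
coordinates $(\theta,x,u)$, where $\theta=s/c_0$. The \emph{cube} of a point of the
section is the cube of side $1/N$ that contains $(\theta,u)$. Two laws are
\emph{$\eps$-close} if their total variation distance is at most $\eps$.

\begin{lemma}[Gates]\label{lem:gate}
Given $r$, $N$ and $\eps>0$, there is a $C$ with the following property. Let
$\Theta_0\ge C$ and $v\in(N^{-1}\Z/\Z)^3$. For each cube $c$, let $\kappa_c$ be a
probability on the integers in
$[\Theta_0,\Theta_0+\frac34\Theta_0/\log\Theta_0]$. Then there is a $C^\infty$
diffeomorphism $G$ of $\T\times D\times\T^2$, called a \emph{gate}, such that
\begin{enumerate}
\item $G$ fixes $x$, equals $F_0$ for $s\notin[1/5,4/5]$, agrees with $F_0$ to infinite
order over $\partial D$, and satisfies $\|G-F_0\|_{C^r}\le C\Theta_0^{-1/2}$;
\item every orbit over $\operatorname{int}D$ winds around the $s$-circle in both time
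directions, and the first return map to the section preserves Lebesgue measure;
\item for a uniform point of the section, the law of (cube, return time, next cube) is
$\eps$-close to that of $(c,\tau,c+v)$, where $c$ is uniform and $\tau$ has conditional
law $\kappa_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta:\R^2\to[0,1]$ be smooth, positive exactly on $\operatorname{int}D$, and equal
to $1$ on a square $D'$ of area greater than $1-\eps/2$. Start with the time-one map of
\[
 \bigl(\rho+K^{-1}\beta(x)(1-\rho/c_0)\bigr)\partial_s .
\]
Over $D'$ the flow has a period $\Theta\in[K/5,K]$ that depends continuously on $K$.
Write $v=(v_0,v')$ with $v'\in\T^2$, and choose $K$ such that
$\Theta\in[\Theta_0,\Theta_0+1)$ and $\Theta\equiv-v_0\bmod1$. Let $t$ be the flow time
from $s=0$. Then $t=\theta$ on the section. On $I\times D'$ we have $t=Ks+t_0$, and
over $(9/20,11/20)\times D'$ the time-one map is $\sigma$.

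Insert there a plug from Proposition~\ref{prop:plug}, rescaled to $D'$, with error
$\eps/2$ and translation $v'$. Outside the error set, a point over $D'$ returns to
$(\theta+v_0,x,u+v')$ after
\[
 n(\theta,x,u)+\lceil\Theta-\theta\rceil
\]
steps. The second term is constant on each cube $c$. Choose $n$ so that the sum, as a
function of the rescaled $x_1$, is the quantile function of $\kappa_c$. For large
$\Theta_0$ we then have $|n|\le K/\log K$, as required. This gives (1) and (3). The
return map is the transition map, extended by the identity outside $D'$, followed by an
$x$-dependent rotation of $\theta$. This gives (2).
\end{proof}

\section{Ergodic Diffeomorphisms With Prescribed Eigenfunctions}

We use the following standard consequence of isotopy extension and Moser's theorem
\cite{Mos}; compare \cite{AK}.

\begin{lemma}[Moving squares]\label{lem:squares}
Let $O\subseteq\T^2$ be open and connected. Let $(A_i)$ and $(A_i')$ be two finite
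families of pairwise disjoint closed squares in $O$, where $A_i'$ is a translate of
$A_i$. There is a smooth area-preserving isotopy, compactly supported in $O$, from the
identity to a map that sends each $A_i$ onto $A_i'$.
\end{lemma}

Fix a conservative ergodic nonsingular automorphism $T$ of $(X,\mu)$. By embedding it in
the shift on $[0,1]^\Z$, we may assume that $X$ is compact metric and that $T$ is a
homeomorphism. Let $\mathcal X_k$ be finite Borel partitions of $X$ into sets of
diameter at most $2^{-k}$. On $\T^5$ we use the coordinates
$(s,x,u)\in\T\times\T^2\times\T^2$. Let $Y:=\{0\le s<c_0\}$, with normalized Lebesgue
measure $m$ and the dyadic partitions $\mathcal P_k$ in the coordinates $(\theta,x,u)$.

\begin{definition}[Stages]\label{def:stage}
A \emph{stage of order $k$} consists of the following data.
\begin{enumerate}[label=(S\arabic*)]
\item Finitely many disjoint closed rectangles in $\T^2$. Their complement $O$ is open
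and connected.
\item A smooth area-preserving isotopy $(B_s)_{0\le s\le1}$ of $\T^2$ that equals the
identity for $s\le2/5$ and a fixed map $B$ for $s\ge3/5$.
\item A $C^\infty$ diffeomorphism $F_k$ of $\T^5$ that equals $F_0$ for
$s\notin[1/5,4/5]$. In the coordinates $(s,B_s^{-1}x,u)$, $0<s<1$, it is an affinely
rescaled gate over each rectangle, and it is $F_0$ over $O$.
\item A measurable \emph{label map} $\pi_k:Y\to X$ with $(\pi_k)_\#m\ll\mu$.
\end{enumerate}
Let $Y^+$ and $Y^-$ be the parts of $Y$ over $O$ and over $B(O)$. The first return map
of $F_k$ is a measure-preserving bijection $R:Y\setminus Y^+\to Y\setminus Y^-$, and it
acts on $x$ by $B$. Let $n$ be the return time. We require that
\[
 \pi_k(Ry)=T^{n(y)}\pi_k(y)\qquad\text{on }Y\setminus Y^+ .
\]
We also require that almost every point of $Y$ lies in a \emph{chain} $y,Ry,\dots$ that
starts in $Y^-$, ends in $Y^+$ and has at most $2^k$ points, and that
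\begin{equation}\label{eq:ends}
 2^{-k}\le m(Y^+)\le2^{-k}\prod_{i<k}(1+4^{-i-1})\le2^{1-k}.
\end{equation}
\end{definition}

The map $F_0$ has the same form in both coordinate systems, because $B_s$ varies only
where $\rho=0$. There is a stage of order $0$: take no rectangles, the trivial isotopy,
and any $\pi_0$ with law $\mu$. We write $C(y)$ for the chain through $y$, and we define
a contraction $\Pi_k:L^1(m)\to L^1(\mu)$ by $(\Pi_kh)\mu=(\pi_k)_\#(hm)$. If $y$ is
uniform on $Y^+$ or on $Y^-$, then
\begin{equation}\label{eq:chains}
 \int_Yh\,dm=m(Y^+)\,\EE\sum_{p\in C(y)}h(p).
\end{equation}

\begin{proposition}[Joining chains in pairs]\label{prop:step}
Every stage of order $k$ extends to a stage of order $k+1$ that keeps the old gates,
with $F_{k+1}$ arbitrarily $C^\infty$-close to $F_k$, such that the following hold.
\begin{enumerate}
\item $m\{\operatorname{dist}(\pi_{k+1},\pi_k)>2^{-k}\}\le2^{-k}$ and
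$\sum_{P\in\mathcal P_k}\|(\Pi_{k+1}-\Pi_k)\One_P\|_1\le2^{-k}$.
\item The integral of $n$ over the new gates is at least $1$.
\item Let $|z|=1$ and $|\phi|\le1$, and suppose that $\phi\circ R=z^n\phi$ wherever the
new return map is defined. Then there is a $\Psi\in L^\infty(\mu)$ with $|\Psi|\le2$,
$\|\Psi\circ T-z\Psi\|_\infty\le2^{-k}$ and
\[
 \|\phi-\Psi\circ\pi_k\|_1\le7\,\|\phi-\EE[\phi\mid\mathcal P_k]\|_1+2^{-k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. The constants in $O(\eps)$ are absolute, and $\eps$ is chosen so
that all these terms are less than $4^{-k-1}$. The sets $Y^\pm$ and the chains refer to
the old stage, unless we say otherwise. Let $y$ be uniform on $Y^+$ and $y'$ uniform on
$Y^-$.

\medskip\noindent\textbf{Step 1: cells:}
The \emph{record} $\rec(p)$ lists, along the chain $C(p)$, the $\mathcal P_k$-cells of
the points, the $\mathcal X_k$-cells of their labels, and the return times. There are
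countably many records. A \emph{base cell} is the intersection of $O$ with a grid square
of side $1/N$. Partition $Y^+$ into the sets $a\times c$ and $Y^-$ into the sets
$B(a)\times c$, where $a$ is a base cell and $c$ is a cube. Let $Q(y)$ and $Q'(y')$
denote the cells that contain $y$ and $y'$. Fix $N$ so large that, outside events of
probability $\eps$, $\rec(y)$ agrees with a function of $Q(y)$ and $\rec(y')$ with a
function of $Q'(y')$.

\medskip\noindent\textbf{Step 2: independent cells at the two ends of a gate:}
Let $\Phi$ be the first return map of $B$ to $O$. A chain that starts over $B(x)$ ends
over $\Phi(x)$. The map $\Phi$ preserves area, and it is continuous on an open set of
full measure. For an integer $L$, let $V$ and $V'$ be the sets where the fractional
part of $Lx_1$ lies in $(0,\frac12)$ and in $(\frac12,1)$. As $L\to\infty$, each of $V$
and $\Phi^{-1}V'$ fills half of every base cell in the limit.

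Fix a large $L$, and pack these two sets, cell by cell, with very small congruent
squares. After discarding a few squares and pairing the others, we obtain families
$(A_i)$ in $V$ and $(A_i')$ in $\Phi^{-1}V'$, as in Lemma~\ref{lem:squares}, and vectors
$v_i\in(N^{-1}\Z/\Z)^3$, with the following properties:
\begin{itemize}
\item $\sum_i|A_i|\ge(\frac12-\eps)|O|$;
\item $A_i$ and $A_i'$ lie in single base cells $a_i$ and $a_i'$;
\item the empirical law of $(a_i,a_i',v_i)$ is $\eps$-close to the product of two copies
of normalized area and the uniform law.
\end{itemize}
Let $(\gamma_s)$ be the isotopy from Lemma~\ref{lem:squares}, parametrized so that it
varies only on $I$. The new stage will use the isotopy $B_s\circ\gamma_s$. This change
of coordinates affects neither the old gates, nor the form of $F_k$ over $O$, nor
$Y^\pm$. A gate placed over $A_i$ now leads to the part of $Y^-$ over $B(A_i')$.

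\medskip\noindent\textbf{Step 3: an ideal joining of the labels:}
Let $\tau_1$ and $\tau_2$ be uniform on $\{0,\dots,N_0-1\}$, independent of $y$ and of
$y'$ respectively. Put
\[
 \xi:=T^{\tau_1}\pi_k(y),\qquad \xi':=T^{-\tau_2}\pi_k(y').
\]
By Lemma~\ref{lem:transport}(1), for large $N_0$ the laws of $(Q(y),\xi)$ and of
$(Q'(y'),\xi')$ are $\eps$-close to the products of their marginals. Let $t(p)$ be the
number of $F_k$-steps from $p$ to the end of its chain, and $t'(p)$ the number from the
start of its chain to $p$. Fix $N_0\ge1/\eps$ so large that also
$\int\min(1,t/N_0)\,dm\le\eps$.

Now let $M$ be large. All earlier choices are independent of $M$. By
Lemma~\ref{lem:transport}(2), couple $\xi$ and $\xi'$ so that $\xi'=T^{\tau_0}\xi$ with
$\tau_0\ge M$. Given $(\xi,\tau_0,\xi')$, draw $(y,\tau_1)$ from its conditional law
given $\xi$, and independently draw $(y',\tau_2)$ from its conditional law given $\xi'$.
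With $\tau:=\tau_1+\tau_0+\tau_2$ we have
\[
 \pi_k(y')=T^\tau\pi_k(y).
\]
Moreover, the law of $(Q(y),(\xi,\tau_0),Q'(y'))$ is $2\eps$-close to the product of its
three marginals.

\medskip\noindent\textbf{Step 4: the new gates:}
Let $q_j:=\PP(\lfloor(\log\tau_0)^2\rfloor=j)$. For large $M$, the indices with
$q_j<j^{-2}$ have total probability less than $\eps$. So there is a finite set
$\mathcal J$ of indices, of total probability at least $1-\eps$, on which
$q_j\ge j^{-2}$. In each $A_i$ choose disjoint closed rectangles $A_{ij}$,
$j\in\mathcal J$, of full height and relative width $(1-\eps)q_j$.

Over $A_{ij}$ place a gate from Lemma~\ref{lem:gate} with $\Theta_0=e^{\sqrt j}$ and
$v=v_i$. Let $\kappa_c$ be the conditional law of $\tau$ given
\[
 Q(y)=a_i\times c,\qquad Q'(y')=B(a_i')\times(c+v_i),\qquad
 \lfloor(\log\tau_0)^2\rfloor=j .
\]
If this event is null, use any admissible law. These laws live on
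$[e^{\sqrt j},e^{\sqrt{j+1}}+2N_0]$, an interval of length
$(\frac12+o(1))\Theta_0/\log\Theta_0$. So they are admissible for large $M$. For any
prescribed $r$, the perturbation has $C^r$ norm at most
\[
 C\sup_{j\in\mathcal J}j^{2r}e^{-\sqrt j/2},
\]
where $C$ does not depend on $M$. This tends to $0$ as $M\to\infty$, so $F_{k+1}$ is as
close to $F_k$ as we wish.

Let $\hat Y\subseteq Y^+$ be the part over the new rectangles. Then
$m(\hat Y)\ge(\frac12-O(\eps))m(Y^+)\ge2^{-k}/3$. A chain entered through a new gate ends
over $V'$, where there is no new gate. So each new chain consists of one or two old
chains, and \eqref{eq:ends} holds for $k+1$. Assertion (2) holds for large $M$.

\medskip\noindent\textbf{Step 5: the new labels:}
Let $\hat y$ be uniform on $\hat Y$. By Step 2 and Lemma~\ref{lem:gate}(3), the cells
$Q(\hat y)$, $Q'(R\hat y)$ and the index $j$ of the gate are independent up to
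$O(\eps)$. Up to $O(\eps)$, they have the same marginals as their ideal counterparts,
which are almost independent by Step 3. By the choice of the $\kappa_c$, the laws of
$(Q(\hat y),n(\hat y),Q'(R\hat y))$ and of $(Q(y),\tau,Q'(y'))$ are therefore
$O(\eps)$-close.

The level sets of the first triple are nonatomic. On each of them, let $\pi_{k+1}$ be a
map whose law is the conditional law of $\pi_k(y)$ given the same value of the second
triple. Use the law $\mu$ if that value has probability zero. All these laws are
absolutely continuous. Extend $\pi_{k+1}$ along the joined chains by
$\pi_{k+1}\circ R=T^n\pi_{k+1}$, and keep $\pi_k$ on the other chains. This completes
the new stage. By Step 1, the laws of
\begin{equation}\label{eq:compare}
 \bigl(\rec(\hat y),n(\hat y),\rec(R\hat y),\pi_{k+1}(\hat y)\bigr)
 \quad\text{and}\quad
 \bigl(\rec(y),\tau,\rec(y'),\pi_k(y)\bigr)
\end{equation}
are $O(\eps)$-close.

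Such a quadruple assigns a label to every point of the two chains, by propagating its
last entry. On the left this is the new label. On the right it is the old label, so it
lies in the recorded $\mathcal X_k$-cell. The joined chains have at most $2^{k+1}$
points, and $2^{k+1}m(\hat Y)\le2$. The other chains cover a set of measure at most
$2^k(m(Y^+)-2m(\hat Y))=O(\eps)$. Hence $\pi_{k+1}$ and $\pi_k$ lie in the same
$\mathcal X_k$-cell outside a set of measure $O(\eps)$.

Next, sum the point masses at the pairs ($\mathcal P_k$-cell, label) over the two chains,
take expectations, and multiply by $m(\hat Y)$. Up to $O(\eps)$, the left side of
\eqref{eq:compare} gives the law of $(\mathcal P_k,\pi_{k+1})$ under $m$. By
\eqref{eq:chains}, the right side gives the law of $(\mathcal P_k,\pi_k)$, again up to
$O(\eps)$. This proves (1).

\medskip\noindent\textbf{Step 6: eigenfunctions:}
Put $\phi_k:=\EE[\phi\mid\mathcal P_k]$ and $\delta:=\|\phi-\phi_k\|_1$. For two chains
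$C,C'$ and an integer $\tau$, let
\[
 \Delta(C,\tau,C'):=4^{-k}\sum_{p\in C}\sum_{p'\in C'}
 \bigl|z^{t(p)+\tau+t'(p')}\phi_k(p)-\phi_k(p')\bigr|\le2 .
\]
This depends only on $\tau$ and the two records. For chains that are actually joined,
each term vanishes if $\phi_k$ is replaced by $\phi$. Hence
\[
 \EE\,\Delta\bigl(C(\hat y),n(\hat y),C(R\hat y)\bigr)
 \le2^{-k}\delta/m(\hat Y)\le3\delta .
\]
By \eqref{eq:compare}, $\EE\,\Delta(C(y),\tau,C(y'))\le3\delta+O(\eps)$.

Given $\xi$, the pair $(y,\tau_1)$ is independent of $(\tau_0,\tau_2,y')$. Put
\[
 W(\xi):=\EE\bigl[2^{-k}|C(y')|\bigm|\xi\bigr],\qquad
 G(\xi):=\EE\Bigl[2^{-k}\sum_{p'\in C(y')}z^{-\tau_0-\tau_2-t'(p')}\phi_k(p')
 \Bigm|\xi\Bigr].
\]
Then $|G|\le1$, and Jensen's inequality gives
\[
 \EE\,2^{-k}\sum_{p\in C(y)}\bigl|W(\xi)z^{t(p)+\tau_1}\phi_k(p)-G(\xi)\bigr|
 \le3\delta+O(\eps).
\]
By Steps 1 and 3, $W(\xi)$ is within $O(\eps)$ in $L^1$ of its mean
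$\bar W=2^{-k}/m(Y^+)\ge1/2$. For $p\in C(y)$ we have $\xi=T^{t(p)+\tau_1}\pi_k(p)$.
Using \eqref{eq:chains}, we obtain
\begin{equation}\label{eq:average}
 \int_Y\frac1{N_0}\sum_{j=t(p)}^{t(p)+N_0-1}
 \bigl|\phi_k(p)-\bar W^{-1}z^{-j}G(T^j\pi_k(p))\bigr|\,dm(p)
 \le\frac{3\delta}{\bar W^2}+O(\eps).
\end{equation}
By \eqref{eq:ends}, $\bar W^{-2}\le e^{2/3}<2$. Define
\[
 \Psi:=\frac1{\bar WN_0}\sum_{j=0}^{N_0-1}z^{-j}\,G\circ T^j .
\]
Then $|\Psi|\le2$ and $\|\Psi\circ T-z\Psi\|_\infty\le4/N_0$. Shifting the range of $j$
in \eqref{eq:average} to $\{0,\dots,N_0-1\}$ costs $O(\eps)$, by the choice of $N_0$.
Hence $\|\phi_k-\Psi\circ\pi_k\|_1\le6\delta+O(\eps)$, and (3) follows.
\end{proof}

\begin{theorem}[Realization by diffeomorphisms]\label{thm:diffeo}
Let $T$ be a conservative ergodic nonsingular automorphism of a standard probability
space $(X,\mu)$. There are a $C^\infty$ diffeomorphism $F$ of $\T^5$ and a factor map
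$\pi:\T^5\to X$, with respect to Lebesgue measure, such that
\begin{enumerate}
\item $F$ is conservative and ergodic, and preserves an infinite $\sigma$-finite measure
equivalent to Lebesgue measure;
\item the bounded eigenfunctions of $\K_F$ are exactly the functions $\Psi\circ\pi$,
where $\Psi$ is a bounded eigenfunction of $\K_T$.
\end{enumerate}
In particular, $\sigp(\K_F)=\sigp(\K_T)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the limit map:}
Apply Proposition~\ref{prop:step} repeatedly, with perturbations so small that $F_k$
converges to a $C^\infty$ diffeomorphism $F$. In the volume-preserving coordinates of
(S3), the part of $\T^5$ not occupied by gates at stage $k$ has volume
$m(Y^+)\le2^{1-k}$. On the occupied part, $F=F_k$. So, modulo a null set, $F$ is the
tower with height $n$ over an $m$-preserving automorphism $R$ of $Y$. Hence $F$ is
conservative and preserves the tower measure, which is equivalent to Lebesgue measure.
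This measure is infinite by Proposition~\ref{prop:step}(2).

\medskip\noindent\textbf{Step 2: the factor map:}
By Proposition~\ref{prop:step}(1) and the Borel--Cantelli lemma, $\pi_k$ converges almost
everywhere to a map $\pi:Y\to X$. Since $T$ is continuous, $\pi\circ R=T^n\pi$. By the
same assertion, $\Pi_kh$ converges in $L^1(\mu)$ for every dyadic step function $h$, and
hence for every $h\in L^1(m)$. The limit $\Pi h$ is the density of $\pi_\#(hm)$. In
particular $\pi_\#m\ll\mu$.

Extend $\pi$ by $\pi(F^jy):=T^j\pi(y)$ for $0\le j<n(y)$. Then $\pi\circ F=T\circ\pi$.
The image of Lebesgue measure is absolutely continuous and quasi-invariant. As $T$ is
ergodic, it is equivalent to $\mu$.

\medskip\noindent\textbf{Step 3: there are no further eigenfunctions:}
Eigenfunctions of $T$ lift to $F$. Conversely, let $\phi\ne0$ satisfy
$\phi\circ F=z\phi$ and $|\phi|\le1$. Then $|z|=1$, and $\phi\circ R=z^n\phi$ on $Y$.
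Proposition~\ref{prop:step}(3) gives functions $\Psi_k$ with $|\Psi_k|\le2$ and
$\Psi_k\circ\pi_k\to\phi$ in $L^1(m)$. Pass to a subsequence along which $\Psi_k$ has a
weak-$*$ limit $\Psi$. Since $\K_T$ is weak-$*$ continuous, $\Psi\circ T=z\Psi$. For
bounded $h$, the norm convergence of $\Pi_kh$ gives
\[
 \int_Y\phi h\,dm=\lim_k\int_X\Psi_k\,\Pi_kh\,d\mu
 =\int_X\Psi\,\Pi h\,d\mu=\int_Y(\Psi\circ\pi)\,h\,dm .
\]
Thus $\phi=\Psi\circ\pi$ on $Y$, and by the eigenvalue equation on the whole tower. This
proves (2). The case $z=1$ shows that $F$ is ergodic.
\end{proof}

\begin{corollary}[The eigenvalue groups of ergodic diffeomorphisms of $\T^5$]
A set is the $L^\infty$ point spectrum of a Lebesgue-ergodic $C^\infty$ diffeomorphism
of $\T^5$ if and only if it is the $L^\infty$ point spectrum of a conservative ergodic
nonsingular automorphism of a standard probability space. In particular, all countable
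subgroups of $\Circ$ occur, all $H_2$-groups other than $\Circ$ occur, and groups of
Hausdorff dimension one occur.
\end{corollary}

\begin{proof}
An ergodic automorphism that is not conservative is the translation of $\Z$, which is
atomic and has point spectrum $\Circ$. So the equivalence follows from
Theorem~\ref{thm:diffeo}. Countable groups are eigenvalue groups of compact group
rotations. The other examples are those of \cite{HMP} and \cite{Aar} quoted in the
introduction.
\end{proof}

\section{Outlook And Further Directions}

The results leave three directions open.

First, both constructions use flat functions, and they say nothing about real-analytic
maps. For unimodal maps, the results of \cite{BL,BH} suggest that a non-flat critical
point leads to a much shorter list of tail factors.

Second, Theorem~\ref{thm:diffeo} assumes that $T$ is ergodic, and it realizes $T$ as a
factor. It does not address the classical problem of smooth realization up to isomorphism
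with a finite invariant volume. We do not know the smallest dimension in which the
theorem holds.

Third, the spectra of the Cantor calibration families in \cite{Sor} now occur for smooth
interval maps, and so do uncountable spectra. We have not determined any Solvability
Complexity Index here. It is natural to ask how many limits the corresponding decision
problems require on these smooth classes.

\end{document}
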